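\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{oracle}{Oracle D-0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ef}{\epsilon_f}

\title{Attainable Accuracy in Deterministic Convex Optimization\\
with Noisy Function Values:\\ From Polynomial to Exponential Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a deterministic algorithm can minimize a convex function of $n$ variables from $N$ function values, each with an arbitrary error of size at most $\ef$. Let $m=\max\{1,n/\log N\}$, and suppose that $N$ exceeds a fixed polynomial in $n$ and in the ratio of the range of the function to $\ef$. We prove that, on every bounded open convex domain, an optimality gap of order $m^2\log(em)\,\ef$ is attainable, and that the logarithm can be dropped when $N\le e^{\sqrt n}$. A lower bound of order $m^2\ef$ holds already for smooth convex functions on a ball with range $O(n^3\ef)$. Thus the worst-case trade-off between evaluations and accuracy is determined up to absolute constants for budgets up to $e^{\sqrt n}$, and up to the factor $\log(em)$ for all larger budgets. We also obtain the corresponding dependence on smoothness and strong convexity.

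The main tool is a reduction showing that, if every known convex function has a small local certificate of a lower bound, then a deterministic algorithm can find such a bound for an unknown function. The resulting algorithms are not explicit, and only function evaluations are counted.
\end{abstract}

\section{Introduction}\label{sec:intro}

When function values contain errors that cannot be removed by averaging, an optimization method eventually stops making progress. The level at which this happens is usually derived from the error of a gradient estimate. The review of Berahas, Cao and Scheinberg \cite{BCS} develops this approach systematically. For an $L_1$-smooth objective whose values are known to within $\ef$, forward differences have error of order $\sqrt{nL_1\ef}$. Gradient descent then reaches an optimality gap of order $D\sqrt{nL_1\ef}$ for a convex function whose initial level set has radius $D$, and of order $nL_1\ef/\mu$ for a $\mu$-strongly convex function.

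These gaps can be much larger than $\ef$. On the other hand, exhaustive search on a fine grid reaches a gap of order $\ef$. Attainable accuracy therefore depends on the number of evaluations as well as on the oracle.

\paragraph{What is this article about?}
A recurring concern in \cite{BCS} is the price of additional accuracy. We consider this price for the optimization problem as a whole, and ask three questions.
\begin{enumerate}
\item What is the smallest optimality gap that a deterministic algorithm can guarantee with $N$ noisy values of a convex function?
\item How does this gap decrease as $N$ grows from polynomial to exponential in $n$?
\item When does gradient descent with finite differences attain it?
\end{enumerate}

\paragraph{What is known?}
For randomized algorithms, Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} showed that simulated annealing reaches a gap of order $n\ef$ with polynomially many evaluations. Singer and Vondr\'ak \cite{SV} proved impossibility results in this model, and Li and Risteski \cite{LR} determined the tolerable noise for Lipschitz convex functions and polynomial budgets up to logarithms. Pasechnyuk-Vilensky et al.\ \cite{PPTG} give finite-budget limits for several classes, including smooth and strongly convex ones. Deterministic methods based on function values go back to Nemirovski and Yudin \cite{NY} and Protasov \cite{Protasov}. Recent results on their complexity \cite{Kerger,Wu} concern exact values. Our subject is the deterministic problem with noise, and in particular the whole range of superpolynomial budgets.

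\paragraph{Scope limitation}
We use the information-based model of \cite{NY}, in which computation between evaluations is free. Our main upper bound proves that an algorithm exists and gives no bound on its arithmetic cost. The upper bounds require a budget that exceeds a fixed polynomial in $n$ and in the ratio of the range of the objective to $\ef$. For $N>e^{\sqrt n}$ a logarithmic gap remains between our upper and lower bounds. We make no attempt to optimize constants.

\paragraph{Organization and key results}
The results are expressed through
\begin{equation}\label{eq:m}
m=\max\Big\{1,\frac{n}{\log N}\Big\}
\qquad\text{and}\qquad
\Lambda=\min\{m^2\log(em),\ m^2+n\}.
\end{equation}
Note that $\Lambda\le 2m^2$ when $N\le e^{\sqrt n}$.

Section~\ref{sec:assump} lists the assumptions. In Section~\ref{sec:cert} we introduce a condition on known convex functions and derive a complexity bound from this condition alone. Section~\ref{sec:constr} verifies the condition in two ways. This gives our main result, Theorem~\ref{thm:main}: above the polynomial threshold, $N$ evaluations suffice for a gap of $O(\Lambda\ef)$ for every bounded convex function on a bounded open convex set. No smoothness is needed. For example, if $\gamma\in(0,1]$ and $N=e^{\gamma n}$ is above the threshold, the gap is $O(\gamma^{-2}\log(e/\gamma)\,\ef)$, whatever the dimension and the conditioning.

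Section~\ref{sec:smooth} treats smooth functions with a minimizer of norm at most $D$ and with $L_1\ge32\mu$. Above the same threshold, the best deterministic guarantee is of order
\[
\min\Big\{L_1D^2,\ \ D\sqrt{mL_1\ef},\ \ \frac{mL_1\ef}{\mu},\ \ m^2\ef\Big\},
\]
except that the upper bound has $\Lambda$ in place of $m^2$ (Theorem~\ref{thm:smooth}). The two middle terms are the bounds of \cite{BCS} with $n$ replaced by $m$, and a block version of finite differences attains them. The last term governs ill-conditioned problems and comes from Theorem~\ref{thm:main}.

\section{Assumptions}\label{sec:assump}

We use the deterministic zeroth-order oracle of \cite{BCS} with a fixed error level $\ef>0$.

\begin{oracle}
A query at $x$ returns a number $f(x)$ with $|f(x)-\phi(x)|\le\ef$.
\end{oracle}

A deterministic algorithm selects each query, and finally an output $\hat x$, as a function of the values received so far. It knows $\ef$ and the data in the relevant assumption below. Its guarantee must hold for every admissible pair $(\phi,f)$.

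\begin{assumption}[\textbf{Convexity and bounded range}]\label{ass:cvx}
The set $\Omega\subset\R^n$ is nonempty, bounded, open and convex. The function $\phi:\Omega\to\R$ is convex, and $\sup_\Omega\phi-\inf_\Omega\phi\le B$. Queries and the output lie in $\Omega$.
\end{assumption}

\begin{assumption}[\textbf{Smoothness and a bounded minimizer}]\label{ass:smooth}
The function $\phi:\R^n\to\R$ is $\mu$-strongly convex for some $\mu\ge0$, has an $L_1$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le D$. Queries and the output are unrestricted.
\end{assumption}

Assumption~\ref{ass:cvx} is in force in Sections~\ref{sec:cert} and~\ref{sec:constr}. Under Assumption~\ref{ass:smooth}, the restriction of $\phi$ to the open ball of radius $D$ about the origin satisfies Assumption~\ref{ass:cvx} with $B=2L_1D^2$ and has the same infimum. We use this value of $B$ in Section~\ref{sec:smooth}.

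\paragraph{Notation and conventions}
We write
\[
\phi^*=\inf\phi,\qquad \Gamma=2+B/\ef,\qquad \delta=8\ef .
\]
Norms are Euclidean, logarithms are natural, and $a/0=\infty$ for $a>0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

Several arguments split the coordinates into blocks of size at most $k$. Then $z_j$ is the projection of $z$ onto block $j$, and $\mathcal U_j$ is a $\frac12$-net of the unit sphere of that block. By the usual volume estimate we may take $|\mathcal U_j|\le5^k$. Unit vectors at distance at most $\frac12$ have inner product at least $\frac78$, so
\begin{equation}\label{eq:net}
\|g_j\|\le\tfrac87\max_{u\in\mathcal U_j}g^Tu\qquad\text{for every vector }g.
\end{equation}

\section{A Certificate Condition and Complexity Analysis}\label{sec:cert}

A lower bound on a convex function at one point, combined with upper bounds at nearby points, implies lower bounds far away. We record such an implication, with some room for error, in the following definition.

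\begin{definition}\label{def:cert}
Let $W:\Omega\to\R$ be convex, let $x\in\Omega$, and let $Y,A\subset\Omega$ be finite. The triple $(x,Y,A)$ is a \emph{certificate} for $W$ if every convex $w:\Omega\to\R$ with
\begin{equation}\label{eq:cert}
w(x)\ge W(x)-\delta\qquad\text{and}\qquad w(y)\le W(y)+\delta\quad\text{for all }y\in Y
\end{equation}
is positive on $A$.
\end{definition}

The analysis rests on one condition, with parameters $M$, $K$ and $\theta\in(0,1]$:
\begin{equation}\label{eq:CC}\tag{CC}
\begin{gathered}
\text{for every convex $W:\Omega\to[M,3B]$ and every nonempty finite $S\subset\Omega$,}\\
\text{$W$ has a certificate $(x,Y,A)$ with $|Y|\le K$, $A\subseteq S$ and $|A|\ge\theta|S|$.}
\end{gathered}
\end{equation}
One should think of $S$ as a list of candidate minimizers. The certificate in \eqref{eq:CC} may depend on the entire function $W$, so the condition does not say how to find one from a few values. The next lemma shows that existence is nevertheless enough. Its proof is modeled on Perron's method and sup-convolution in the theory of viscosity solutions \cite{CIL}.

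\begin{lemma}\label{lem:round}
Suppose \eqref{eq:CC} holds with $3\ef\le M\le B$ and $K\ge n+1$. For every nonempty finite $S\subset\Omega$ there are a point $x_0\in\Omega$ and a deterministic algorithm with the following property. It makes at most $1+3\Gamma K$ evaluations, the first at $x_0$, and returns $A\subseteq S$ such that
\[
|A|\ge\theta|S|\qquad\text{and}\qquad \phi(z)>f(x_0)-M-\ef\quad\text{for all }z\in A.
\]
\end{lemma}

\begin{proof}
Call a pair $(x,a)\in\Omega\times\R$ \emph{$t$-solvable} if some deterministic procedure with at most $tK$ evaluations does the following. Given values, with error at most $\ef$, of any convex $w:\Omega\to\R$ such that $w<3B$ on $\Omega$ and $w(x)\ge a$, it returns $A\subseteq S$ with $|A|\ge\theta|S|$ and $w>0$ on $A$. Solvability is preserved when $a$ or $t$ increases, and $(x,3B)$ is vacuously $0$-solvable. Hence the thresholds
\[
a_t(x)=\inf\{a:\ (x,a)\text{ is $t$-solvable}\}\in[-\infty,3B]
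\]
are nonincreasing in $t$. Let $T=\lfloor3B/\ef\rfloor+1\le3\Gamma$. We claim that $a_T(x_0)<M$ for some $x_0\in\Omega$.

Suppose instead that $a_T\ge M$ on $\Omega$, and define
\[
V(x)=\max_{0\le t\le T}\big\{a_t(x)-(T-t)\ef\big\}\in[M,3B].
\]
We first prove the following statement.
\begin{itemize}
\item[$(*)$] Let $x\in\Omega$, $b\in\R$, $Y\subset\Omega$ with $|Y|\le K$, and $A\subseteq S$ with $|A|\ge\theta|S|$. If every convex $w$ with $w(x)\ge b$ and $w\le V+4\ef$ on $Y$ is positive on $A$, then $V(x)\le b$.
\end{itemize}
Let $t$ attain the maximum defining $V(x)$, and put $\lambda=(T-t)\ef\ge0$. Since $a_0(x)-T\ef<0$, we have $t\ge1$. By the definition of $V$,
\[
a_t(x)=V(x)+\lambda,\qquad a_{t-1}(y)\le V(y)+\lambda+\ef\quad\text{for all }y\in\Omega .
\]
Given a convex $w<3B$ with $w(x)\ge b+\lambda$, evaluate it on $Y$. If the value observed at some $y$ is at least $V(y)+\lambda+3\ef$, then $w(y)\ge V(y)+\lambda+2\ef$. The pair $(y,V(y)+\lambda+2\ef)$ is $(t-1)$-solvable, and we continue with its procedure. Otherwise $w-\lambda\le V+4\ef$ on $Y$. The hypothesis of $(*)$, applied to $w-\lambda$, gives $w>\lambda\ge0$ on $A$, and we return $A$. Thus $(x,b+\lambda)$ is $t$-solvable, so $V(x)+\lambda=a_t(x)\le b+\lambda$. This proves $(*)$.

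Let $W:\Omega\to[M,3B]$ be the convex envelope of $V$. By Carath\'eodory's theorem \cite[Corollary 17.1.5]{Rock}, $W(x)$ is the infimum of $\sum_i\lambda_iV(y_i)$ over convex combinations $x=\sum_i\lambda_iy_i$ of $n+1$ points of $\Omega$. Fix such a combination and let $b>\sum_i\lambda_iV(y_i)+4\ef$. No convex function satisfies the two constraints in $(*)$ with $Y=\{y_i\}$, so $(*)$ applies with $A=S$ and yields $V(x)\le b$. Therefore
\[
W\le V\le W+4\ef .
\]
Now take the certificate $(x,Y,A)$ for $W$ provided by \eqref{eq:CC}. Since $V+4\ef\le W+\delta$, statement $(*)$ applies with $b=W(x)-\delta$. It gives $V(x)\le W(x)-\delta$, which contradicts $W\le V$. The claim follows.

The pair $(x_0,M)$ is therefore $T$-solvable. Evaluate $f(x_0)$ and run the corresponding procedure on
\[
w=\phi-f(x_0)+M+\ef .
\]
This is permitted because $w(x_0)\ge M$, $w\le B+M+2\ef<3B$, and Oracle D-0 supplies the values of $w$ to within $\ef$. Positivity of $w$ on the returned set is the stated inequality.
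\end{proof}

We now apply Lemma~\ref{lem:round} repeatedly to a shrinking list of candidates, as in the halving algorithm \cite{Littlestone}.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{ass:cvx} holds and \eqref{eq:CC} holds with $3\ef\le M\le B$ and $K\ge n+1$. Then a deterministic algorithm returns $\hat x$ with $\phi(\hat x)-\phi^*\le2M$ after at most
\[
\big(1+\theta^{-1}n\log(3n\Gamma)\big)\,(1+3\Gamma K)
\]
calls to Oracle D-0.
\end{theorem}

\begin{proof}
By John's theorem \cite{John}, in suitable affine coordinates $\Omega$ contains the open unit ball and lies in the ball of radius $n$. Let $\alpha=1/\Gamma$, and let $S_0$ be a maximal subset of $(1-\alpha)\Omega$ with pairwise distances at least $\alpha$. Comparing volumes gives $|S_0|\le(3n\Gamma)^n$. For each $x\in\Omega$, some $z\in S_0$ satisfies $\|z-(1-\alpha)x\|<\alpha$. Then $z=(1-\alpha)x+\alpha y$ with $y\in\Omega$, and $\phi(z)\le\phi(x)+\alpha B$. Hence $\min_{S_0}\phi\le\phi^*+\ef$.

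Starting from $S=S_0$, apply Lemma~\ref{lem:round} and replace $S$ by $S\setminus A$ until $S$ is empty. This takes at most $1+\theta^{-1}\log|S_0|$ rounds. Among the points $x_0$ of these rounds, let $\hat x$ have the smallest observed value. The best point of $S_0$ is removed in some round, so $f(\hat x)<\phi^*+M+2\ef$. It follows that $\phi(\hat x)\le\phi^*+M+3\ef\le\phi^*+2M$.
\end{proof}

\section{Constructions of Certificates}\label{sec:constr}

We verify \eqref{eq:CC} in two ways. The first applies to all budgets and leads to the term $m^2\log(em)$ in \eqref{eq:m}. The second leads to the term $m^2+n$.

\subsection{Certificates from a Gibbs Distribution}

For a convex function $W$, let $G(x)$ be its subgradient of smallest norm at $x$, and let
\[
\ell_x(z)=W(x)+G(x)^T(z-x).
\]
We look for a point $x$ at which, for many candidates $z$, the value $\ell_x(z)$ is large and $W$ is nearly affine in the direction $z-x$. We draw $x$ from a Gibbs distribution, as in simulated annealing \cite{KV,BLNR}. Here the distribution serves only to prove that a suitable point exists.

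\begin{lemma}\label{lem:ray}
Let $W$ be a bounded convex function on a bounded open convex set $\Omega'\subset\R^n$, with $W\ge H>0$. Let $p\ge1$ and $0<\eta\le1/(16p)$. Call $x$ \emph{flat for $z$} if $\ell_x(z)\ge H/2$ and both points $y=x\pm\eta(z-x)$ lie in $\Omega'$ and satisfy
\[
W(y)-\ell_x(y)\le24p\eta^2H .
\]
If $x$ has density proportional to $e^{-4nW/H}$ on $\Omega'$, then for every $z\in\Omega'$,
\begin{equation}\label{eq:ray}
\mathbb P\{x\text{ is flat for }z\}+\frac4H\,\E\big[\ell_x(z)\,\mathbf 1\{\ell_x(z)>2H\}\big]\ \ge\ \frac1{12}\,e^{-6n/p}.
\end{equation}
\end{lemma}

\begin{proof}
Scale $W$ so that $H=4$. Use polar coordinates $x(t)=z+e^tv$, where $\|v\|=1$ and $t\in(-\infty,\bar t\,)$. Conditionally on $v$, the variable $t$ has density proportional to
\[
P(t)=\exp\big(nt-nW(x(t))\big).
\]
It suffices to prove \eqref{eq:ray} conditionally on $v$. Write $\ell(t)=\ell_{x(t)}(z)$, and note that $\ell(t)\le W(z)$.

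Let $x=x(t)$ and $y=x(t')$. The affine function $\ell_y-\ell_x$ is nonpositive at $x$, and $y=(1-e^{t'-t})z+e^{t'-t}x$. Evaluating this function at $y$ gives
\begin{equation}\label{eq:breg}
0\le W(y)-\ell_x(y)\le(1-e^{t'-t})\big(\ell(t')-\ell(t)\big).
\end{equation}
In particular $\ell$ is nonincreasing. The ray thus splits into three consecutive, possibly empty, intervals
\[
J_0=\{\ell>8\},\qquad J_1=\{2\le\ell\le8\},\qquad J_2=\{\ell<2\}.
\]
Let $Z_i=\int_{J_i}P$, let $Q=\int_{J_0}\ell P$, and let $F$ be the integral of $P$ over those $t$ for which $x(t)$ is flat for $z$. We must show that $Z_0+Z_1+Z_2\le12e^{6n/p}(F+Q)$.

The function $P$ is locally Lipschitz and tends to zero as $t\to-\infty$. Since $\frac{d}{dt}W(x(t))=W(x(t))-\ell(t)$ almost everywhere and $W\ge4$,
\begin{equation}\label{eq:flux}
P'\le n(\ell-3)P\quad\text{a.e.},\qquad\text{and so}\qquad 0\le P(t)\le n\int_{-\infty}^t(\ell-3)P .
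\end{equation}
Letting $t\to\bar t$ yields $0\le Q-3Z_0+5Z_1-Z_2$. Hence
\begin{equation}\label{eq:zones}
Z_0+Z_1+Z_2\le Q+6Z_1 .
\end{equation}

Next, we show that in every closed interval $I\subset J_1$ of length $1/p$, flat points occupy at least half of the length. Remove a piece of length $2\eta$ from each end of $I$; this removes length at most $1/(4p)$. On the rest, the nonnegative function $\ell(t-2\eta)-\ell(t+2\eta)$ has integral at most $4\eta\cdot6$, by telescoping. It therefore exceeds $96p\eta$ on a set of length at most $1/(4p)$. Every remaining $t$ is flat. Indeed, the two points $x(t)\pm\eta(z-x(t))$ have parameters within $2\eta$ of $t$, and \eqref{eq:breg} bounds their remainders by $96p\eta^2=24p\eta^2H$.

It remains to bound $Z_1$. Let $t_1\ge-\infty$ be the left endpoint of $J_1$. By \eqref{eq:flux}, $(\log P)'\le5n$ on $J_1$. If $t\in J_1$ and $t>t_1+1/p$, the previous paragraph applied to $I=[t-1/p,t]$ gives
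\[
P(t)\le2p\,e^{5n/p}\int_{t-1/p}^{t}P(t')\,\mathbf 1\{x(t')\text{ is flat for }z\}\,dt'.
\]
Such $t$ contribute at most $2e^{5n/p}F$ to $Z_1$. If $t\in J_1$ and $t\le t_1+1/p$, then $t_1$ is finite and $P(t)\le e^{5n/p}P(t_1)\le ne^{5n/p}Q$ by \eqref{eq:flux}. Thus
\[
Z_1\le e^{5n/p}\Big(2F+\frac np\,Q\Big).
\]
Substituting in \eqref{eq:zones} and using $n/p\le e^{n/p}$ completes the proof.
\end{proof}

A point may be flat for far more candidates than we can afford to query. The next lemma selects a few directions that control all the others. It is a form of Barvinok's approximation theorem \cite{Barvinok}, and we include his tensor argument.

\begin{lemma}\label{lem:tensor}
Let $k\ge1$ be an integer, $d=\binom{n+k}{k}$ and $\tau=d^{1/(2k)}$. Every nonempty finite set $\mathcal V\subset\R^n$ has a subset $\mathcal U$ with $|\mathcal U|\le d^2$ such that
\[
\max_{v\in\mathcal V}|g^Tv|\le\tau\max_{u\in\mathcal U}|g^Tu|\qquad\text{for all }g\in\R^n .
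\]
\end{lemma}

\begin{proof}
We may assume $\mathcal V\ne\{0\}$. The tensors $\pm v^{\otimes k}$, $v\in\mathcal V$, span a space of dimension $d'\le d$. Give it the inner product whose unit ball is the ellipsoid of least volume containing them. By John's theorem \cite{John,Ball}, there are at most $d'(d'+1)/2$ vectors $u_i\in\mathcal V$ and weights $\lambda_i>0$ with $\sum_i\lambda_i=d'$ such that $\|\xi\|^2=\sum_i\lambda_i\,\xi(u_i^{\otimes k})^2$ for every linear functional $\xi$. For the functional with $\xi(v^{\otimes k})=(g^Tv)^k$ we obtain $|g^Tv|^{2k}\le\|\xi\|^2\le d\max_i|g^Tu_i|^{2k}$.
\end{proof}

To use Lemma~\ref{lem:ray}, we need the second term of \eqref{eq:ray} to be small on average over the candidates. If it is not, many candidates lie in a half-space on which $W\ge2H$, and there the same errors matter less. The proof below starts from a subdomain on which such a restriction no longer pays.

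\begin{proposition}\label{prop:gibbs}
Let $p\ge1$, and let $k$, $d$ and $\tau$ be as in Lemma~\ref{lem:tensor}. Then \eqref{eq:CC} holds with
\[
M=3456\,p\tau^2\delta,\qquad K=2d^2,\qquad \theta=\tfrac1{48}\Gamma^{-10}e^{-18n/p}.
\]
\end{proposition}

\begin{proof}
Fix $W$ and $S$ as in \eqref{eq:CC}. For an open convex set $\Omega'\subseteq\Omega$ that meets $S$, define
\[
\Phi(\Omega')=|S\cap\Omega'|\;H^{10}\exp\Big(-\frac{12nM}{pH}\Big),\qquad\text{where } H=\inf_{\Omega'}W\in[M,3B].
\]
Fix an $\Omega'$ for which $\Phi$ is at least half of its supremum. Let $H$ be the corresponding infimum, $S'=S\cap\Omega'$ and $p'=pH/M\ge p$. Comparison with $\Omega$, together with $3B/M\le\Gamma$, gives
\begin{equation}\label{eq:Sprime}
|S'|\ge\tfrac12\Gamma^{-10}e^{-12n/p}|S| .
\end{equation}

Let $z$ be uniform on $S'$. For $x\in\Omega'$ and $\sigma\ge2$, the set $\{y\in\Omega':\ell_x(y)>\sigma H\}$ is open and convex, and $W\ge\sigma H$ on it. Comparison with this set gives
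\[
\mathbb P_z\{\ell_x(z)>\sigma H\}\le2\sigma^{-10}\exp\Big(-\frac{12n}{p'}\Big(1-\frac1\sigma\Big)\Big)\le2\sigma^{-10}e^{-6n/p'} .
\]
Integrating this tail bound, we obtain for every $x\in\Omega'$
\begin{equation}\label{eq:tail}
\frac4H\,\E_z\big[\ell_x(z)\mathbf 1\{\ell_x(z)>2H\}\big]
\le8e^{-6n/p'}\Big(2\cdot2^{-10}+\int_2^\infty\sigma^{-10}d\sigma\Big)\le\frac1{24}e^{-6n/p'} .
\end{equation}

Set $\eta=12\tau\delta/H$. Then $p'\eta=1/(288\tau)\le1/16$ and $24p'\eta^2H=\delta$. Apply Lemma~\ref{lem:ray} on $\Omega'$ with parameter $p'$, average over $z$, and subtract \eqref{eq:tail}. We find a point $x\in\Omega'$ for which
\[
A=\{z\in S':x\text{ is flat for }z\}\qquad\text{satisfies}\qquad |A|\ge\tfrac1{24}e^{-6n/p}|S'|\ge\theta|S|,
\]
where the last step uses \eqref{eq:Sprime}. Apply Lemma~\ref{lem:tensor} to $\mathcal V=\{\eta(z-x):z\in A\}$, and let $Y=\{x\pm u:u\in\mathcal U\}\subset\Omega'$.

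To check that $(x,Y,A)$ is a certificate, let $w$ satisfy \eqref{eq:cert} and let $g\in\partial w(x)$. For $y\in Y$, flatness gives
\[
g^T(y-x)\le w(y)-w(x)\le W(y)-W(x)+2\delta\le G(x)^T(y-x)+3\delta .
\]
So $|(g-G(x))^Tu|\le3\delta$ on $\mathcal U$, and hence $|(g-G(x))^Tv|\le3\tau\delta$ on $\mathcal V$. For $z\in A$ it follows that
\[
w(z)\ge w(x)+g^T(z-x)\ge\ell_x(z)-\delta-\frac{3\tau\delta}{\eta}\ge\frac H2-\delta-\frac H4>0. \qedhere
\]
\end{proof}

The two factors in $M$ have different origins. The factor $p$ reflects the curvature that must be tolerated at a point that serves a fraction $e^{-O(n/p)}$ of the candidates. The factor $\tau^2$ is the cost of controlling all their directions with few evaluations. Apart from a logarithm, each is of order $m$.

\subsection{Certificates from Reweighted Candidates}

The second construction takes $x$ to be a weighted mean of the candidates and moves it by changing the weights. It uses coordinates adapted to the weights, obtained from a block variant of Lewis's determinant argument \cite{Lewis}.

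\begin{lemma}\label{lem:lewis}
Let $z$ be a random vector whose finite support affinely spans $\R^{n'}$. Let $b=b(z)>0$ satisfy $\E b=1$, and split the coordinates into blocks of size at most $k$. After an invertible affine change of coordinates, the following holds. Put $\omega_j=(b^2+\|z_j\|^2)^{-1/2}$ and, for a unit vector $u$ in block $j$, put $a_u=k\omega_j\,u^Tz$. Then
\[
\E a_u=0,\qquad \E[a_uz]=u,\qquad |a_u|\le k,\qquad \E[b\,a_u^2]\le k,\qquad \E\|z_j\|\le2 .
\]
\end{lemma}

\begin{proof}
Minimize
\[
\E\sum_j\big(b^2+\|(Qz+q)_j\|^2\big)^{1/2}-\frac1k\log|\det Q|
\]
over invertible matrices $Q$ and vectors $q$. The first term is at least $\E\|Qz+q\|$, which is a norm of $(Q,q)$. The objective thus tends to infinity as $\|(Q,q)\|\to\infty$ or $\det Q\to0$, and a minimizer exists. Take $Qz+q$ as the new $z$, leaving the random variable $b$ unchanged.

Stationarity under the perturbations $z\mapsto z+t\,(v^Tz+v_0)\,u$ gives
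\[
\E\big[\omega_j\,(u^Tz)(v^Tz+v_0)\big]=\frac{u^Tv}{k}\qquad\text{for all }v\in\R^{n'},\ v_0\in\R .
\]
This proves the two identities, and shows that $\E[\omega_j(u^Tz)^2]=1/k$. The bounds on $|a_u|$ and $\E[ba_u^2]$ follow from $\omega_j\|z_j\|\le1$ and $\omega_jb\le1$. Summing over a basis of the block gives $\E[\omega_j\|z_j\|^2]\le1$. Therefore $\E\|z_j\|\le\E\omega_j^{-1}=\E[\omega_jb^2]+\E[\omega_j\|z_j\|^2]\le2$.
\end{proof}

\begin{proposition}\label{prop:weights}
Let $k$ be an integer with $1\le k\le\sqrt n$, and let $r=\lceil n/k\rceil$. Then \eqref{eq:CC} holds with
\[
M=(400r)^2\delta,\qquad K=r5^k,\qquad \theta=\tfrac1{16}\Gamma^{-2}e^{-k}.
\]
\end{proposition}

\begin{proof}
Fix $W$ and $S$. For a probability vector $\rho$ on $S$, define
\[
\bar\rho=\sum_z\rho_zz,\qquad \chi(\rho)=|S|\sum_z\rho_z^2\ge1,\qquad s(\rho)=\max\Big\{0,\,1-\frac1k\log\chi(\rho)\Big\}.
\]
Let $\rho$ maximize the continuous function $W(\bar\rho)s(\rho)^2$, and write $x=\bar\rho$, $H=W(x)$ and $s=s(\rho)$. Comparison with the uniform vector gives $Hs^2\ge M$. In particular $0<s\le1$ and $\chi(\rho)<e^k$.

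Let $z$ have law $\rho$, and let $b(z)=\rho_z/\sum_y\rho_y^2$, so that $\E b=1$. We work in the affine hull of the support of $\rho$, in the coordinates of Lemma~\ref{lem:lewis}, with at most $r$ blocks. (If the support is one point, there are no blocks and the sums below are empty.) Set $\eta=1/(400r)$ and $h=\eta s^2$. Since $k\le r$, we have $hk\le1$. For a unit vector $u$ in any block, $\rho^u_z=\rho_z(1+ha_u(z))$ is therefore a probability vector, with mean $x+hu\in\Omega$.

Define the vector $\vartheta$ by $\vartheta_j=2\E[b\,\omega_jz_j]$. Then $\vartheta^Tu=2\E[ba_u]/k$, and the Cauchy--Schwarz inequality gives $|\vartheta^Tu|\le2$. Moreover,
\[
\frac{\chi(\rho^u)}{\chi(\rho)}=\E\big[b(1+ha_u)^2\big]\le1+k\big(h\,\vartheta^Tu+h^2\big).
\]
Hence $s(\rho^u)\ge s(1-\xi)$, where $\xi=\eta s\,\vartheta^Tu+\eta^2s^3$ satisfies $|\xi|\le3\eta s<0.01$. For such $\xi$ we have $(1-\xi)^{-2}\le1+2\xi+4\xi^2$. The maximality of $\rho$ now yields
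\begin{equation}\label{eq:upper}
W(x+hu)\le H(1-\xi)^{-2}\le H+h\big(\hat g^Tu+38\eta H\big),\qquad\text{where }\hat g=\frac{2H}{s}\,\vartheta .
\end{equation}

Let $Y=\{x+hu:u\in\bigcup_j\mathcal U_j\}$. Let $w$ satisfy \eqref{eq:cert}, and let $g$ be a subgradient at $x$ of its restriction to the affine hull. Since $\delta=\eta^2M\le h\eta H$, inequalities \eqref{eq:cert} and \eqref{eq:upper} give $(g-\hat g)^Tu\le40\eta H$ on every $\mathcal U_j$. By \eqref{eq:net}, $\|(g-\hat g)_j\|\le46\eta H$. Consequently, on the support of $\rho$,
\begin{equation}\label{eq:minorant}
w(z)\ge w(x)-H+\psi(z),\qquad\text{where }\ \psi(z)=H+\hat g^T(z-x)-46\eta H\sum_j\|z_j-x_j\| .
\end{equation}
The function $\psi$ does not depend on $w$. Let $A$ be the set of points of the support at which $\psi\ge H/4$. Then $w\ge H/4-\delta>0$ on $A$, so $(x,Y,A)$ is a certificate.

Finally, taking $w=W$ in \eqref{eq:minorant} shows that $\psi\le3B$ on the support. Since $\E z=x$ and $\E\|z_j-x_j\|\le4$, we also have $\E\psi\ge H-184r\eta H\ge H/2$. Thus $\rho(A)\ge H/(12B)\ge1/(4\Gamma)$. By the Cauchy--Schwarz inequality, $|A|/|S|\ge\rho(A)^2/\chi(\rho)\ge\theta$.
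\end{proof}

\subsection{Attainable Accuracy for a Given Budget}

Combining the two propositions with Theorem~\ref{thm:general} gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Suppose Assumption~\ref{ass:cvx} holds and $N\ge(n\Gamma)^{C_0}$, and let $m=\max\{1,n/\log N\}$. Then some deterministic algorithm makes at most $N$ calls to Oracle D-0 and returns $\hat x$ with
\[
\phi(\hat x)-\phi^*\le C\min\{m^2\log(em),\ m^2+n\}\,\ef .
\]
In particular, the gap is at most $2Cm^2\ef$ if also $N\le e^{\sqrt n}$.
\end{theorem}

\begin{proof}
In both propositions $M\ge3\ef$ and $K\ge n+1$. If $M>B$, every point has gap at most $M$. Otherwise Theorem~\ref{thm:general} gives gap at most $2M$ with at most
\[
(n\Gamma)^{C_1}d^2e^{18n/p}\qquad\text{or}\qquad(n\Gamma)^{C_1}(5e)^k
\]
evaluations, respectively, where $C_1$ is an absolute constant. Take $C_0=\max\{2C_1,20\}$, so that $(n\Gamma)^{C_1}\le N^{1/2}$.

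In Proposition~\ref{prop:gibbs} choose $p=72m$, so that $e^{18n/p}\le N^{1/4}$. Let $k$ be the largest integer in $[1,n]$ with $k\log(2en/k)\le\frac18\log N$. It exists because $N\ge(2n)^{20}\ge(2en)^8$. Since $d\le(2en/k)^k$, we have $d^2\le N^{1/4}$ and $\tau^2\le2en/k$, and the budget is respected. Put $y=n/k$. Either $y=1$, or the maximality of $k$ gives $2k\log(2en/k)>\frac18\log N$ and hence $y<16m\log(2ey)$. In both cases $y\le Cm\log(em)$. Therefore $M\le Cm^2\log(em)\ef$.

In Proposition~\ref{prop:weights} choose $k=\min\{\lfloor\frac16\log N\rfloor,\lfloor\sqrt n\rfloor\}\ge1$. Then $(5e)^k\le N^{1/2}$ and $r\le C(m+\sqrt n)$, so $M\le C(m^2+n)\ef$. We run whichever algorithm has the smaller $M$.
\end{proof}

\paragraph{The logarithmic factor}
The factor $\log(em)$ enters only through Lemma~\ref{lem:tensor}. If $\mathcal V$ consists of unit vectors whose pairwise inner products are smaller than $1/\tau$ in absolute value, the conclusion of that lemma forces $\mathcal U=\mathcal V$. A version of the lemma with $|\mathcal U|\le n^{O(1)}e^{O(n/\tau^2)}$ would thus remove the logarithm from the classical upper bound on the number of nearly orthogonal vectors \cite{Alon}. Proposition~\ref{prop:weights} avoids the lemma, but it needs $k=O(\sqrt n)$ to keep the weights nonnegative. We do not know whether the logarithm is necessary in Theorem~\ref{thm:main}.

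\section{Smooth Convex Functions}\label{sec:smooth}

We now turn to Assumption~\ref{ass:smooth}. Let $\mathcal E(N)$ be the infimum, over deterministic algorithms with at most $N$ evaluations, of the worst-case value of $\phi(\hat x)-\phi^*$. For $a\ge1$ define
\[
E(a)=\min\Big\{L_1D^2,\ \ D\sqrt{mL_1\ef},\ \ \frac{mL_1\ef}{\mu},\ \ a\,\ef\Big\}.
\]

\subsection{Block Finite Differences}

\begin{proposition}\label{prop:fd}
Under Assumption~\ref{ass:smooth}, if $N\ge(n\Gamma)^{C_0}$, then $\mathcal E(N)\le C\,E(\Lambda)$.
\end{proposition}

\begin{proof}
The output $0$ has gap at most $L_1D^2/2$, and Theorem~\ref{thm:main} gives the last term. If $\ef>L_1D^2$, the first term is the smallest. It remains to obtain the two middle terms when $\ef\le L_1D^2$, in which case both are at least $\ef$.

Let $k=\min\{n,\lfloor\frac16\log N\rfloor\}$, and use $r=\lceil n/k\rceil\le Cm$ blocks. With $h=2\sqrt{\ef/L_1}$, the vector $g=\nabla\phi(x)$ satisfies
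\[
\Big|\frac{f(x+hu)-f(x)}h-g^Tu\Big|\le\frac{L_1h}2+\frac{2\ef}h=2\sqrt{L_1\ef}\qquad\text{for all }u\in\textstyle\bigcup_j\mathcal U_j .
\]
Let $g(x)$ be the solution of these inequalities with the smallest norm. By \eqref{eq:net},
\[
\|g(x)-\nabla\phi(x)\|\le\epsilon_g:=5\sqrt{rL_1\ef}.
\]
Start at $x_0=0$, and let $x_{t+1}$ be the projection of $x_t-g(x_t)/L_1$ onto the closed ball of radius $D$. With $R_t=\|x_t-x^*\|\le2D$, smoothness, strong convexity and the optimality condition of the projection give
\begin{align*}
\phi(x_{t+1})-\phi^*&\le\nabla\phi(x_t)^T(x_{t+1}-x^*)+\tfrac{L_1}2\|x_{t+1}-x_t\|^2-\tfrac\mu2R_t^2\\
&\le\tfrac{L_1-\mu}2\big(R_t^2-R_{t+1}^2\big)+\epsilon_gR_{t+1}-\tfrac\mu2R_{t+1}^2 .
\end{align*}
For $T=\lceil L_1D^2/\ef\rceil$, the average of $x_1,\dots,x_T$ therefore has gap at most $\ef/2+\min\{2D\epsilon_g,\epsilon_g^2/(2\mu)\}$. The number of evaluations is at most $T(1+r5^k)\le2n\Gamma N^{1/2}\le N$.
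\end{proof}

\subsection{A Lower Bound}

The lower bound uses a resisting oracle. We answer all queries with a fixed quadratic and afterwards choose a direction that the queries have missed, as B\'ar\'any and F\"uredi \cite{BF} do for membership oracles. The objective is then built as a convex envelope of paraboloids, a standard device in smooth convex interpolation \cite{ALM,THG}.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:smooth} with $L_1\ge32\mu$, for every $N\ge2$ we have $\mathcal E(N)\ge c\,E(m^2)$.
\end{proposition}

\begin{proof}
Scale function values so that $L_1=2$ and $\mu\le1/16$. Let $p=n/(4\log(N+2))\ge n/(8\log N)$.

Suppose first that $p<32$, so that $m\le256$. Let $a=\min\{D,\sqrt{2\ef}\}$ and
\[
\phi_\pm(x)=\tfrac12\|x\|^2\pm\tfrac12a^2\sin(e_1^Tx/a).
\]
Both functions have Hessians between $\frac12I$ and $\frac32I$ and minimizers of norm at most $a/2$. Both are within $\ef$ of $f(x)=\frac12\|x\|^2$. Evaluating at $\mp ae_1/2$ shows that both minima are at most $-a^2/10$. Since $\phi_++\phi_-\ge0$, any output has gap at least $a^2/10\ge cE(m^2)$ for one of them.

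Now suppose that $p\ge32$, so that $p\ge m/8$. Answer every query with $(\frac14+\frac\mu2)\|x\|^2$. Let $\{x_i\}$ consist of the resulting queries, the output $\hat x$ and the origin. A uniformly random unit vector $v$ satisfies $\mathbb P\{|v^Tu|>t\}\le2e^{-nt^2/2}$ for every unit vector $u$ \cite{Ball}. By a union bound over pairs, there is a unit vector $v$ with
\begin{equation}\label{eq:v}
|v^T(x_i-x_j)|\le\|x_i-x_j\|/\sqrt p\qquad\text{for all }i,j .
\end{equation}
Set
\[
\beta=\min\Big\{\sqrt{\frac{p\ef}2},\frac D4\Big\},\qquad R=\min\Big\{D,\frac{p\beta}8,\frac\beta{4\mu}\Big\}\ge4\beta,\qquad \Delta=\frac{\beta R}4,
\]
and define
\begin{gather*}
l_i(x)=\tfrac14\|x_i\|^2+(\tfrac12x_i-\beta v)^T(x-x_i),\\
q_i(x)=l_i(x)+\tfrac12\|x-x_i\|^2,\qquad q_*(x)=-\Delta+\tfrac12\|x-Rv\|^2 .
\end{gather*}
Let $\psi$ be the convex envelope of the minimum of $q_*$ and all the $q_i$. Its conjugate is a maximum of finitely many $1$-strongly convex quadratics, so $\psi$ has a $1$-Lipschitz gradient. Direct minimization and \eqref{eq:v} give
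\begin{align*}
\min(q_j-l_i)&=\tfrac18\|x_j-x_i\|^2+\beta v^T(x_j-x_i)\ \ge\ -2\beta^2/p,\\
\min(q_*-l_i)&=\tfrac18\|x_i\|^2-\tfrac12(R+\beta)v^Tx_i+\beta R-\tfrac12\beta^2-\Delta
\ \ge\ \tfrac12\beta R-\frac{2R^2}{p}-\Delta\ \ge\ 0,\\
\min q_i&=\tfrac18\|x_i\|^2+\tfrac12\beta v^Tx_i-\tfrac12\beta^2\ \ge\ -\beta^2\ \ge\ -\Delta .
\end{align*}
The first two lines show that $\psi\ge l_i-2\beta^2/p$. Since also $\psi\le q_i$,
\[
\tfrac14\|x_i\|^2-2\beta^2/p\le\psi(x_i)\le\tfrac14\|x_i\|^2,\qquad\text{where }2\beta^2/p\le\ef .
\]
The third line shows that $Rv$ minimizes $\psi$, with value $-\Delta$.

Let $\phi=\psi+\frac\mu2\|\cdot\|^2$. Because $Rv$ minimizes $\psi$, the function $\phi$ has a minimizer of norm at most $R\le D$, and Assumption~\ref{ass:smooth} holds. All the answers given are within $\ef$ of $\phi$, and we set $f=\phi$ at points that were not queried. Finally,
\[
\phi(\hat x)-\phi^*\ge-\frac{2\beta^2}p+\Delta-\frac{\mu R^2}2\ge\beta R\Big(-\frac1{64}+\frac14-\frac18\Big)\ge\frac{\beta R}{10}.
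\]
If $\beta=D/4$, then $\beta R=D^2/4$. Otherwise $\beta R=\min\{D\sqrt{p\ef/2},\ p^2\ef/16,\ p\ef/(8\mu)\}$. In both cases $\beta R\ge cE(m^2)$.
\end{proof}

\subsection{Attainable Accuracy and Total Oracle Complexity}

Propositions~\ref{prop:fd} and~\ref{prop:lower} together give the following result.

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{ass:smooth} holds with $L_1\ge32\mu$, and let $N\ge(n\Gamma)^{C_0}$, where $\Gamma=2+2L_1D^2/\ef$. Then, with $m$ and $\Lambda$ as in \eqref{eq:m},
\[
c\,E(m^2)\le\mathcal E(N)\le C\,E(\Lambda).
\]
The two bounds agree up to an absolute constant if $N\le e^{\sqrt n}$, if $L_1/\mu\le m$, or if $L_1D^2\le m^3\ef$. In all cases they agree up to a factor $O(\log(em))$.
\end{theorem}

Taking $\mu=0$ and $L_1D^2=n^3\ef$ shows that the factor $m^2$ in Theorem~\ref{thm:main} cannot be reduced, even when $\Omega$ is a ball. The theorem also answers our third question. Gradient descent with block finite differences has the optimal order of accuracy when one of the middle terms of $E(m^2)$ is the smallest. Once both exceed $\Lambda\ef$ by a large factor, Theorem~\ref{thm:main} gives a better guarantee.

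We finish by inverting the bounds.

\begin{corollary}\label{cor:complexity}
There are absolute constants $c$, $C$ and $C_2$ with the following property. Suppose Assumption~\ref{ass:smooth} holds with $\mu=0$. Let $\kappa\ge C_2$ and $L_1D^2\ge C_2\kappa^{3/2}\ef$, and let $N_\kappa$ be the smallest $N\ge2$ with $\mathcal E(N)\le\kappa\ef$. Then
\[
c\,\frac n{\sqrt\kappa}\ \le\ \log N_\kappa\ \le\ C\,\frac{n\sqrt{\log\kappa}}{\sqrt\kappa}+C\log(n\Gamma).
\]
If $\kappa\ge C_2n$, the factor $\sqrt{\log\kappa}$ can be omitted.
\end{corollary}

\begin{proof}
If $m\ge C_2\sqrt\kappa$, every term of $E(m^2)$ is at least $C_2\kappa\ef$. For large $C_2$, Proposition~\ref{prop:lower} then gives $\mathcal E(N)>\kappa\ef$, which proves the lower bound.

For the upper bound, let $m_0=c\sqrt{\kappa/\log\kappa}$ with $c$ small, and take $C_2$ large enough that $m_0\ge1$. The budget $N=\lceil\max\{e^{n/m_0},(n\Gamma)^{C_0}\}\rceil$ has $m\le m_0$, so the first bound of Theorem~\ref{thm:main} is at most $\kappa\ef$. If $\kappa\ge C_2n$, take $m_0=c\sqrt\kappa$ and use the second bound.
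\end{proof}

For example, let $\kappa=C_2n$, which is the order of accuracy that randomized annealing attains with polynomially many evaluations \cite{BLNR}. If $L_1D^2/\ef$ is at least $C_2\kappa^{3/2}$ and at most polynomial in $n$, the deterministic cost of this accuracy is $\exp(\Theta(\sqrt n))$ evaluations. Table~\ref{tab:summary} lists other regimes.

\begin{table}[ht]
\centering
\caption{Orders of the bounds on $\mathcal E(N)/\ef$ in Theorem~\ref{thm:smooth} for $\mu=0$ and $L_1D^2=n^3\ef$. The parameters $a$ and $\gamma$ are fixed and $n$ is sufficiently large.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Budget $N$ & Lower bound & Upper bound\\
\midrule
$n^a$, with $a$ sufficiently large & $n^2/(a\log n)^2$ & $n^2/(a\log n)^2$\\
$\exp(n^a)$, $0<a\le\frac12$ & $n^{2-2a}$ & $n^{2-2a}$\\
$\exp(n^a)$, $\frac12<a<1$ & $n^{2-2a}$ & $n^{2-2a}\log n$\\
$\exp(\gamma n)$, $0<\gamma\le1$ & $\gamma^{-2}$ & $\gamma^{-2}\log(e/\gamma)$\\
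\bottomrule
\end{tabular}
\end{table}

\end{document}
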